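# BRACKETING WITH ADAPTIVE TRUNCATION FOR NONCOMMUTING OBSERVABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Bracketing arguments rely on the pointwise order of functions. This paper asks what survives when the functions are replaced by bounded self-adjoint operators, and the sample by $n$ tensor copies of a normal state. The answer depends on how a bracket is defined. With brackets and envelope of the form $(f-a)^2\le b^2$, the maximal inequality behind Ossiander's theorem holds with the usual entropy integral and a dimension-free constant. Under the same kind of bracketing, the method gives stochastic equicontinuity, a goodness-of-fit test, and a uniform matrix Bernstein inequality. With brackets and envelope of the form $-b\le f-a\le b$, the factor $n^{1/2}$ must be replaced by $n^{3/4}$. That exponent is attained even for tracial states and polynomial bracketing numbers. The upper bounds come from a version of Pollard's recursion in which resolvents replace indicator functions.

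*MSC:* primary 60E15, 46L53; secondary 60F17, 60B20

## 1. Introduction

Bracketing with adaptive truncation is the technique behind Ossiander's functional central limit theorem (fCLT) [15]. Pollard [17] reduced it to one recursive identity and a few axioms. The probability model enters through a maximal inequality for finite sets, and such inequalities are available for operators. Other axioms use the pointwise order of functions and multiplication by indicators. It is natural to ask whether the method needs commutativity.

Let $\mathcal M$ be a von Neumann algebra with a normal state $P$. The cases to keep in mind are $L^\infty(P)$, and the $d\times d$ matrices with $Pg=\operatorname{tr}(\rho g)$ for a density matrix $\rho$. A sample of size $n$ is described by the state $\mathbb P=P^{\otimes n}$ on $\mathcal M^{\otimes n}$. Write $g^{(i)}$ for the copy of $g$ in the $i$th factor, and put
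$$\mathcal S_ng:=\sum_{i\le n}(g^{(i)}-Pg).$$

*Remark.* – Throughout, $|x|^2:=x^*x$, the operator norm is $\|\cdot\|_\infty$, and $\{h\le t\}$ denotes a spectral projection. The letter $C$ stands for universal constants. Three standard facts are used freely: the square root preserves the order of positive operators; inversion reverses the order of positive invertible operators; and $|x|^2\le|y|^2$ means that $\|x\psi\|\le\|y\psi\|$ for every vector $\psi$.

For one self-adjoint $f$, the operator $\mathcal S_nf$ is an ordinary sum of independent random variables. For different $f$ these sums need have neither a joint distribution nor a supremum. The usual substitute is a common majorant in $\mathcal M^{\otimes n}$:
$$\begin{aligned}\mathfrak m_1(\mathcal G)&:=\inf\{\mathbb PY:\ \pm\mathcal S_ng\le Y\text{ for all }g\in\mathcal G\},\\ \mathfrak m_2(\mathcal G)&:=\inf\{(\mathbb PZ)^{1/2}:\ |\mathcal S_ng|^2\le Z\text{ for all }g\in\mathcal G\}.\end{aligned}$$
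The first is defined for self-adjoint elements, and then $\mathfrak m_1\le\mathfrak m_2$. Both are subadditive under sums of sets, the second because $|x+y|^2\le(1+t)|x|^2+(1+1/t)|y|^2$ for $t>0$. For a countable set of functions they are the $L^1$ and $L^2$ norms of $\sup_g|\mathcal S_ng|$.

For functions, the conditions $-b\le f-a\le b$ and $(f-a)^2\le b^2$ agree. For operators the second is stronger. For example,
$$\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}\le\begin{pmatrix}\lambda&0\\0&1/\lambda\end{pmatrix}\quad\text{for every }\lambda>0,\tag{1}$$
whereas the squared inequality holds only for $\lambda=1$.

**DEFINITION 1.** – *Let $a=a^*$ and $b\ge0$ belong to $\mathcal M$. The square bracket $(a,b)$ consists of the self-adjoint $f$ with $(f-a)^2\le b^2$. The order bracket $(a,b)$ consists of those with $\pm(f-a)\le b$. Either has size $\|b\|_P:=(Pb^2)^{1/2}$. Write $N_{\rm sq}(y)$ and $N_{\rm ord}(y)$ for the least numbers of brackets of the two kinds, of size at most $y$, that cover a given set $\mathcal F$.*

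The literal reading $|f-a|\le b$ of the definition in [17] gives the order version, up to a factor of 2 in size. Indeed, it implies $\pm(f-a)\le b$, which implies $|f-(a-b)|\le2b$.

**THEOREM 2.** – *In* (a) *and* (b), *let $\mathcal F$ be a set of self-adjoint elements of $\mathcal M$, and let $0\le F\in\mathcal M$ satisfy $\|F\|_P\le\delta$, where $\delta>0$.*

(a) *If $f^2\le F^2$ for all $f\in\mathcal F$, then*
$$\mathfrak m_2(\mathcal F)\le Cn^{1/2}\int_0^\delta\big(\log 2N_{\rm sq}(y)\big)^{1/2}\,dy.$$

(b) *If $\pm f\le F$ for all $f\in\mathcal F$, then*
$$\mathfrak m_1(\mathcal F)\le Cn^{3/4}\int_0^\delta\big(\log 2N_{\rm ord}(y)\big)^{1/4}\,dy.$$

(c) *The bound in* (b) *is attained up to a constant. Whenever $h$ divides $n$, there is a finite-dimensional example, with $P$ tracial and $\delta=1$, in which $N_{\rm ord}(y)\le(2/y)^{16h}$ for $y\le1$ and $\mathfrak m_1(\mathcal F)\ge n^{3/4}h^{1/4}/5$.*

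(d) *There are a tracial state and a fixed set of self-adjoint contractions for which $\log N_{\rm ord}(y)=O(\log^2(1/y))$ as $y\to0$, but $\limsup_n\mathfrak m_1(\mathcal F)/\sqrt n=\infty$.*

Section 2 proves (a) in a stronger form, and Section 3 derives the fCLT. Section 4 carries the method over to random matrices. Section 5 proves (b), (c) and (d).

## 2. Independent summands

In this section the factors may carry different normal states $P_1,\dots,P_n$, with $\mathbb P$ their product and $g^{(i)}$ centered at $P_ig$. Put
$$\mu:=\sum_{i\le n}P_i,\qquad\|b\|_2:=\mu(b^2)^{1/2},\qquad p_k:=2^{k+2}.$$
The proof rests on three lemmas. The first deals with finite sets.

**LEMMA 3.** – *Fix an integer $\ell\ge0$. For each $k\ge\ell$, let $\mathcal G_k$ consist of at most $e^{p_k}$ contractions $g$ with $\mu(g^*g)\le p_k$ and $\mu(gg^*)\le p_k$. Then there is a $Z\ge72$ in $\mathcal M^{\otimes n}$ with $\mathbb P(Z-72)\le66e^{-p_\ell}$ and*
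$$|\mathcal S_ng|^2\le p_k^2Z\quad\text{for all }k\ge\ell\text{ and }g\in\mathcal G_k.$$
*In particular, $\mathbb PZ\le74$.*

*Proof.* – Let $\mathcal H_k$ be the set of real and imaginary parts of members of $\mathcal G_k$. Each $u\in\mathcal H_k$ is a self-adjoint contraction with $\mu(u^2)\le p_k$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives $\mathbb P\exp(\pm\mathcal S_nu)\le e^{p_k}$. Define
$$Z:=72+16\sum_{k\ge\ell}\sum_{u\in\mathcal H_k}\exp(|\mathcal S_nu|-3p_k).$$
The series converges in norm, and $\mathbb P(Z-72)\le64\sum_{k\ge\ell}e^{-p_k}\le66e^{-p_\ell}$. For real $x$ we have $x^2\le18p_k^2+4e^{|x|-3p_k}$, so that $(\mathcal S_nu)^2\le p_k^2Z/4$. Now add the real and imaginary parts, using $|x+y|^2\le2|x|^2+2|y|^2$. □

The second lemma replaces pointwise domination. It requires control of an operator from both sides.

**LEMMA 4.** – *Suppose $r=xy$, where $xx^*\le u$ and $y^*y\le v$, and suppose $r^*r\le w$. Then*
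$$\Big|\sum_ir^{(i)}\Big|^2\le\sum_iw^{(i)}+\sum_{i\ne j}v^{(i)}u^{(j)}\quad\text{and}\quad|\mu(r)|^2\le\mu(u)\mu(v).$$

*Proof.* – For $i\ne j$, put $s_{ij}:=y^{(i)}(x^*)^{(j)}$. Different factors commute, so $(r^{(i)})^*r^{(j)}=s_{ij}^*s_{ji}$. Moreover,
$$s_{ij}^*s_{ji}+s_{ji}^*s_{ij}\le|s_{ij}|^2+|s_{ji}|^2\quad\text{and}\quad|s_{ij}|^2\le v^{(i)}u^{(j)}.$$
Summation gives the first assertion. The second is the Cauchy–Schwarz inequality for $\mu$. □

The third lemma describes the truncation. Think of $W$ as a substitute for $\{Q\le1\}$, and of $E$ as its complement. Unlike the spectral projection, $W$ decreases whenever $Q$ increases.

**LEMMA 5.** – *For $Q\ge0$, put $W:=(1+Q)^{-1}$ and $E:=1-W$. Then $0\le E\le1$ and $E\le Q$. If $R$ is self-adjoint and $R^2\le Q$, then*
$$WR^2W\le E\quad\text{and}\quad RW^2R\le RWR\le E.$$

*Proof.* – Functional calculus gives the first assertions, together with $W^2\le W$ and $WQW\le E$. Because inversion reverses order,
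$$RWR\le R(1+R^2)^{-1}R=1-(1+R^2)^{-1}\le E.\qquad\square$$

A *scheme starting at level $\ell$* assigns to each $f\in\mathcal F$ and each $k\ge\ell$ a square bracket $(A_k,B_k)$ containing $f$, and a positive number $\delta_k\ge\|B_k\|_2$. The triple $(A_k,B_k,\delta_k)$ may take at most $2^{2^k}$ values as $f$ varies. The brackets need not be nested. With the dependence on $f$ suppressed, put $R_k:=f-A_k$ and
$$\beta_k:=2^{-k/2}\delta_k,\quad Q_k:=\sum_{j=\ell}^k\frac{B_j^2}{\beta_j^2},\quad W_k:=(1+Q_k)^{-1},\quad E_k:=1-W_k.\tag{2}$$

**THEOREM 6.** – *If $\sum_{k\ge\ell}2^{k/2}\delta_k\le\Gamma$ for every $f\in\mathcal F$, then*
$$\mathfrak m_2\{R_\ell W_\ell:\ f\in\mathcal F\}\le190\,\Gamma.$$

*Proof.* – Successive truncated remainders are related by
$$R_kW_k=R_{k+1}W_{k+1}+(A_{k+1}-A_k)W_{k+1}+R_k(W_k-W_{k+1}).\tag{3}$$
Note that $\mu(E_{k+1})\le\mu(Q_{k+1})\le\sum_{j=\ell}^{k+1}2^j\le p_k$.

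*The second term in* (3). Define
$$g_k:=(A_{k+1}-A_k)W_{k+1}/(\beta_k+\beta_{k+1}).$$
For $j=k,k+1$ we have $R_j^2\le\beta_j^2Q_{k+1}$. The triangle inequality therefore gives $(A_{k+1}-A_k)^2\le(\beta_k+\beta_{k+1})^2Q_{k+1}$. By Lemma 5, both $g_k^*g_k$ and $g_kg_k^*$ are at most $E_{k+1}$.

The pair $(g_k,E_{k+1})$ is determined by the triples at levels up to $k+1$, so it takes at most $2^{p_k-1}$ values. Let $\mathcal G_k$ collect all values of $g_k$ and $E_{k+1}$, and take $Z$ from Lemma 3. Fix a vector $\psi$ with $\langle\psi,Z\psi\rangle\le1$. Then $\|\psi\|\le1$, and the seminorm $\mathfrak p(g):=\|(\mathcal S_ng)\psi\|$ satisfies

(i) $\mathfrak p(g)\le p_k$ for all $g\in\mathcal G_k$.

The second term in (3) therefore contributes at most $(\beta_k+\beta_{k+1})p_k$.

*The third term in* (3). The seminorm also satisfies

(ii) $\mathfrak p(xy)\le\mathfrak p(E)+2\mu(E)+1$ whenever $xx^*\le E$, $y^*y\le E$ and $E\le1$.

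Indeed, Lemma 4 applies with $u=v=w=E$. With $T:=\sum_iE^{(i)}=\mathcal S_nE+\mu(E)$, it gives $|\sum_i(xy)^{(i)}|^2\le(T+1)^2$ and $|\mu(xy)|\le\mu(E)$.

The difference $D:=W_k-W_{k+1}$ satisfies $0\le D\le W_k$ and $D\le E_{k+1}$. Take $x:=R_kD^{1/2}/\beta_k$ and $y:=D^{1/2}$. By Lemma 5,
$$xx^*\le R_kW_kR_k/\beta_k^2\le E_k\le E_{k+1}.$$
Hence (i) and (ii) give $\mathfrak p(R_kD)\le4\beta_kp_k$.

*Summation.* Lemma 5 gives $\|R_kW_k\|_\infty\le\beta_k\le2^{-k}\Gamma$, so $\mathfrak p(R_kW_k)\to0$. Iteration of (3) leaves
$$\mathfrak p(R_\ell W_\ell)\le\sum_{k\ge\ell}p_k(5\beta_k+\beta_{k+1})\le22\,\Gamma.\tag{4}$$
As $\psi$ was arbitrary, $|\mathcal S_n(R_\ell W_\ell)|^2\le(22\Gamma)^2Z$ for every $f$. Finally, $22\sqrt{74}<190$. □

To pass from schemes to integrals, let $N(y)$ be any bracketing numbers and put $e_k:=\inf\{y>0:N(y)\le2^{2^k}\}$. If $y<e_k$ then $2^k<\log_2N(y)$. Thus, for $\alpha=1/2$ or $1/4$,
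$$\sum_{k\ge\ell}2^{\alpha k}e_k=\int_0^{e_\ell}\sum_{k\ge\ell}2^{\alpha k}\{y<e_k\}\,dy\le C\int_0^{e_\ell}(\log N(y))^\alpha\,dy.\tag{5}$$

**COROLLARY 7.** – *Suppose $F\ge0$, $f^2\le F^2$ for all $f\in\mathcal F$, and $\|F\|_2\le\delta$ with $\delta>0$. Put $J:=\int_0^\delta\sqrt{\log2N(y)}\,dy$, where $N$ counts square brackets under $\|\cdot\|_2$. Then $\mathfrak m_2(\mathcal F)\le CJ$.*

*If also $\|F\|_\infty\le L$, then for each $t\ge1$ there is a projection $\Pi\in\mathcal M^{\otimes n}$ with*
$$\mathbb P\Pi\ge1-e^{-t}\quad\text{and}\quad\sup_{f\in\mathcal F}\|(\mathcal S_nf)\Pi\|_\infty\le C(J+\delta\sqrt t+Lt).$$

*Proof.* – Use the triple $(0,F,\delta)$ at level $\ell$, and brackets of size at most $\delta_k:=e_k+2^{-k}\delta$ at later levels. By (5), we may take $\Gamma=2^{\ell/2}\delta+CJ$. It remains to bound $f-fW_\ell=fE_\ell$.

For the first assertion take $\ell=0$. Because $E_0$ commutes with $F$, Lemma 4 applies with $x=f$, $y=E_0$, $u=w=F^2$ and $v=F^2/\delta^2$. It gives a majorant that does not depend on $f$ and, by independence, has expectation at most $2\delta^2$. It also gives $|\mu(fE_0)|\le\delta$. Hence $\mathfrak m_2\{fE_0\}\le3\delta$.

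For the second assertion put $x:=f/(L+\beta_\ell)$ and $y:=E_\ell$. Both $xx^*$ and $y^*y$ are at most $F^2(\beta_\ell^2+F^2)^{-1}=E_\ell\le E_{\ell+1}$. From (i), (ii) and (4),
$$\mathfrak p(f)\le22\Gamma+4(L+\beta_\ell)p_\ell\le C(J+2^{\ell/2}\delta+2^\ell L).\tag{6}$$
Choose $\ell$ with $t\le2^\ell<2t$, and let $\Pi:=\{Z\le138\}$. Markov's inequality gives $\mathbb P\Pi\ge1-e^{-p_\ell}$, and (6) applies to every vector of length $1/12$ in the range of $\Pi$. □

For identical states, $\|b\|_2=\sqrt n\|b\|_P$. Theorem 2(a) follows.

## 3. A functional CLT

Return to identical states, and write $\nu_n:=\mathcal S_n/\sqrt n$ and $\bar f:=f-Pf$. The classical fCLT amounts to finite-dimensional convergence and stochastic equicontinuity. Both statements make sense for operators.

**THEOREM 8.** – *Suppose $\int_0^1\sqrt{\log N_{\rm sq}(y)}\,dy<\infty$. Then*

(a) *for $f_1,\dots,f_m\in\mathcal F$,*
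$$\mathbb P\big(e^{\mathrm i\nu_nf_1}\cdots e^{\mathrm i\nu_nf_m}\big)\to\exp\Big(-\tfrac12\sum_jP\bar f_j^{\,2}-\sum_{j<k}P(\bar f_j\bar f_k)\Big);$$

(b) $\displaystyle\lim_{\delta\to0}\limsup_{n\to\infty}\,n^{-1/2}\,\mathfrak m_2\{f-g:\ f,g\in\mathcal F,\ \|f-g\|_P<\delta\}=0.$

*Proof.* – Part (a) is the known quantum CLT [6,9]. Its left-hand side equals $(P\prod_je^{\mathrm i\bar f_j/\sqrt n})^n$, and a second-order expansion gives the limit.

For (b), use brackets of size at most $\eta_k:=e_k+2^{-k}$, with $\delta_k=\sqrt n\,\eta_k$. By (5), $J_\ell:=\sum_{k\ge\ell}2^{k/2}\eta_k$ tends to zero. For a fixed large $\ell$,
$$\|R_\ell E_\ell\|_\infty\le\|B_\ell\|_\infty^3/\beta_\ell^2=O(1/n)$$
uniformly in $f$. Theorem 6 therefore gives $\limsup_nn^{-1/2}\mathfrak m_2\{R_\ell(f)\}\le190J_\ell$.

If $\|f-g\|_P<\eta_\ell$, then $\|A_\ell(f)-A_\ell(g)\|_P\le3\eta_\ell$. There are at most $2^{2^{\ell+1}}$ such differences. After division by $3\beta_\ell$, they satisfy the conditions on $\mathcal G_\ell$ in Lemma 3 once $n$ is large. Their contribution to $\mathfrak m_2$ is at most $C\beta_\ell p_\ell\le C\sqrt nJ_\ell$. Add the three contributions and let $\ell\to\infty$. □

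*A goodness-of-fit test.* Take $\Pi$ from Corollary 7, and let $\Lambda$ be the bound given there. Accept the hypothesis $P$ when a measurement of $\Pi$ returns 1. This test has level at most $e^{-t}$. For another normal state $P'$, with centered sums $\mathcal S_n'$,
$$n(P'f-Pf)\Pi=\Pi\,\mathcal S_nf-\Pi\,\mathcal S_n'f.$$
The triangle inequality for $x\mapsto(\mathbb P'|x|^2)^{1/2}$ gives
$$\sqrt{\mathbb P'\Pi}\ \sup_{f\in\mathcal F}|P'f-Pf|\le(\Lambda+L\sqrt n)/n.$$
When the entropy integral is finite, one measurement thus detects all alternatives whose Kolmogorov–Smirnov distance over $\mathcal F$ is a large multiple of $n^{-1/2}$.

*Spectral projections.* The following example is an analogue of sets with smooth boundaries. Let $\mathcal H$ be a set of self-adjoint elements that has $\varepsilon$-nets, in operator norm, of cardinality $\exp(O(\varepsilon^{-\gamma}))$ with $0<\gamma<1$. Suppose $P\{|h|<t\}\le Mt$ for all $h\in\mathcal H$ and $t>0$. Then Theorem 8 applies to the projections $\{h\le0\}$.

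To see why, let $\|h'-h\|_\infty\le\varepsilon$, and put $f:=\{h'\le0\}$ and $a:=\{h\le0\}$. The Davis–Kahan theorem [7] gives $\|\{h'\le s\}\{h\ge s+t\}\|_\infty\le\varepsilon/t$, and likewise with $h$ and $h'$ exchanged. Hence $\|(f-a)\{|h|\ge t\}\|_\infty\le2\varepsilon/t$. Put $\pi_0:=\{|h|<\varepsilon\}$ and $\pi_j:=\{2^{j-1}\varepsilon\le|h|<2^j\varepsilon\}$ for $j\ge1$. Then $\|(f-a)\psi\|\le4\sum_j2^{-j}\|\pi_j\psi\|$, and Cauchy–Schwarz gives
$$(f-a)^2\le b^2:=C\sum_j2^{-3j/2}\pi_j.$$
This bracket does not depend on $h'$, and $Pb^2\le CM\varepsilon$. Consequently $\log N_{\rm sq}(y)=O(y^{-2\gamma})$.

## 4. Generalization

The derivation of (4) and (6) used the tensor product only through (i) and (ii). The rest is valid in any unital $C^*$-algebra. It requires that $\mu$ be nonnegative, monotone, subadditive and positively homogeneous on positive elements, and that $\mathfrak p$ be a norm-continuous seminorm.

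For an illustration, let $\xi_1,\dots,\xi_n$ be independent random elements of a space $\mathcal X$, and use the algebra of bounded measurable maps from $\mathcal X$ to the $d\times d$ matrices. Put
$$\mathcal S_ng:=\sum_i\big(g(\xi_i)-\mathbb Pg(\xi_i)\big),\qquad\mu(g):=\Big\|\sum_i\mathbb Pg(\xi_i)\Big\|_\infty.$$
Let $N$ count square brackets under $\|b\|_2:=\mu(b^2)^{1/2}$.

**THEOREM 9.** – *Let $\mathcal F$ be a countable set of Hermitian-valued maps with $f^2\le F^2$ pointwise, where $0\le F\le L$ and $\|F\|_2\le\delta$ with $\delta>0$. Then*
$$\mathbb P\sup_{f\in\mathcal F}\|\mathcal S_nf\|_\infty\le C\int_0^\delta\sqrt{\log(2dN(y))}\,dy+CL\log(2d).$$

*Proof.* – Take the least $\ell\ge0$ with $2^\ell\ge\log(2d)$. Construct the scheme as in Corollary 7 and the sets $\mathcal G_k$ as in Theorem 6. For a contraction $g$ with $\mu(g^*g)\le p$ and $\mu(gg^*)\le p$, the matrix Bernstein inequality [19, Theorem 1.6] gives
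$$\mathbb P\{\|\mathcal S_ng\|_\infty\ge sp\}\le2d\exp\Big(-\frac{s^2p/2}{1+2s/3}\Big)\le2d\,e^{-sp/2}\quad\text{for }s\ge3.$$
The variable $Y:=1\vee\sup_{k\ge\ell}\max_{g\in\mathcal G_k}\|\mathcal S_ng\|_\infty/p_k$ therefore satisfies $\mathbb P\{Y>s\}\le\sum_ke^{-(s/2-2)p_k}$ for $s\ge5$. Thus $\mathbb PY\le C$.

For almost every sample, $\mathfrak p(g):=\|\mathcal S_ng\|_\infty/Y$ satisfies (i). The row–column inequality
$$\Big\|\sum x_iy_i\Big\|_\infty^2\le\Big\|\sum x_ix_i^*\Big\|_\infty\Big\|\sum y_i^*y_i\Big\|_\infty,$$
together with its version for expectations, gives (ii). Multiply (6) by $Y$ and take expectations. □

## 5. Order brackets

An order bracket controls a remainder only as a quadratic form, so the truncation must act on both sides. The resulting cross terms cost an extra factor of $n^{1/4}$.

*Proof of Theorem* 2(b). – Shift each center to the lower end of its bracket, so that $0\le R_k\le B_k$. Start with $A_0=-F$, $B_0=2F$ and $\eta_0:=2\delta$. For $k\ge1$, use at most $2^{2^k}$ brackets with $\|B_k\|_P\le\eta_k:=2(e_k+2^{-k}\delta)$. Keep the definitions (2), with $\ell=0$ and $\delta_k=\sqrt n\,\eta_k$.

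For $j\le k$ we have $0\le R_j\le\beta_jQ_k^{1/2}$. Hence
$$W_k^{1/2}R_jW_k^{1/2}\le\beta_j\quad\text{and}\quad0\le W_kR_jW_k\le\beta_jE_k^{1/2}.\tag{7}$$
Choose $K$ with $2^K\le n<2^{K+1}$. For $k<K$, abbreviate
$$\theta:=(2^k/n)^{1/4}\le1,\quad W:=W_{k+1},\quad E:=E_{k+1},\quad D:=W_k-W.$$
The recursion becomes
$$W_kR_kW_k=WR_{k+1}W+W(A_{k+1}-A_k)W+r_k,\tag{8}$$
where $r_k:=DR_kD+DR_kW+WR_kD$.

*The second term in* (8). Put $g_k:=\theta W(A_{k+1}-A_k)W/(\beta_k+\beta_{k+1})$. For $j=k,k+1$, the operator $u:=WR_jW/\beta_j$ satisfies $u^2\le u\le E^{1/2}$ by (7). The triangle inequality gives
$$g_k^2\le\theta^2E^{1/2}\le(\theta^4+E)/2.$$
Thus $g_k$ is a contraction with $\mu(g_k^2)\le p_k$. Apply Lemma 3 to the values of $g_k$ and $E_{k+1}$, and put $Y:=Z^{1/2}\ge1$. The centered sum of the second term lies between $\pm(\beta_k+\beta_{k+1})p_kY/\theta$.

*The third term in* (8). From $D\le W_k$ and (7),
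$$\|D^{1/2}R_kD^{1/2}\|_\infty=\|R_k^{1/2}DR_k^{1/2}\|_\infty\le\beta_k.$$
Therefore $DR_kD\le\beta_kD\le\beta_kE$. Because $R_k\ge0$,
$$\pm r_k\le(1+1/\theta)DR_kD+\theta WR_kW\le\beta_k(3E/\theta+\theta^3).\tag{9}$$
Whenever $\pm r\le b$, we have $\pm\mathcal S_nr\le\mathcal S_nb+2\mu(b)$. As $n\theta^3=p_k/(4\theta)$, it follows that $\pm\mathcal S_nr_k\le10\beta_kp_kY/\theta$.

Now $\beta_kp_k/\theta=4n^{3/4}2^{k/4}\eta_k$. The two terms, summed over $k<K$, therefore contribute at most $Cn^{3/4}\sum_{k\le K}2^{k/4}\eta_k$ to $\mathfrak m_1$.

*The two ends.* By (7),
$$\|\mathcal S_n(W_KR_KW_K)\|_\infty\le n\beta_K\le2n^{3/4}2^{K/4}\eta_K.$$
At the start, apply the first inequality of (9) with $E_0$, $W_0$, $R_0$ in place of $D$, $W$, $R_k$, and with $\theta=n^{-1/4}$. Since $E_0$ and $W_0$ are functions of $B_0$,
$$\pm(R_0-W_0R_0W_0)\le b:=2B_0^2/(\theta\beta_0)+\theta B_0.$$
This bound does not depend on $f$, so it contributes at most $2\mu(b)\le6n^{3/4}\eta_0$. The single element $A_0$ contributes at most $\sqrt n\,\delta$. An application of (5) with $\alpha=1/4$ completes the proof. □

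The lower bounds exploit (1). An off-diagonal element lies in a small order bracket as soon as one of its two ends has been located. The other end remains free.

**LEMMA 10.** – *Let $h,m,n$ be positive integers with $hm\le n$, and put $\kappa:=2m^{-1/4}$. There are a direct sum $\mathcal N$ of $hm$ matrix blocks and a set $\mathcal F\subset\mathcal N$ of self-adjoint contractions with the following property.*

*Let $\mathcal M$ be a finite or countable direct sum of matrix blocks, including those of $\mathcal N$. Let $P$ be a mixture of their normalized traces that gives weight $1/n$ to each block of $\mathcal N$. Then $\mathcal F$ lies in one order bracket $(0,F)$ of size at most $\kappa$, and*
$$N_{\rm ord}(y)\le(2\kappa/y)^{16h}\ \text{ for }y\le\kappa,\qquad\mathfrak m_1(\mathcal F)\ge0.4\,h\sqrt m.$$

*Proof.* – Arrange the blocks in $h$ identical groups of $m$. For $1\le l\le m$, put $j_l:=2^l\lceil\log_22m\rceil$. The $l$th block of a group acts on a space with orthonormal basis indexed by a disjoint union $U_l\cup V_l$, where $U_l:=\{0,1\}^{j_l}$ and $\#V_l=m2^{j_l}$.

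An element of $\mathcal F$ is specified by choosing, separately for each group, a string $t\in\{0,1\}^{j_m}$, points $v_l\in V_l$, and signs $\zeta_l=\pm1$. On the $l$th block it equals
$$\zeta_l\big(|t_l\rangle\langle v_l|+|v_l\rangle\langle t_l|\big),$$
where $t_l$ consists of the first $j_l$ digits of $t$. Its diagonal is zero, so $Pf=0$.

*The brackets.* Fix an integer $j\ge0$. In each group, record the first $\min(j,j_m)$ digits of $t$, and record $(v_l,\zeta_l)$ whenever $j_l\le j$. Such a pair takes at most $2^{3j_l/2}$ values, and these $j_l$ sum to at most $2j$. There are thus at most $2^{4hj}$ records in all.

On a block with $j_l\le j$ the record determines $f$, and we take $a=f$ and $b=0$. On any other block, let $\pi$ project onto the strings of $U_l$ that begin with the recorded digits. Its normalized trace is at most $1/(m2^j)$. By (1), we may take $a=0$ and $b=\lambda\pi+1/\lambda$, with $\lambda:=(m2^j)^{1/4}$. The resulting bracket has size at most $\kappa2^{-j/4}$. The choice $j=0$ gives $F$, and $j=\lceil4\log_2(\kappa/y)\rceil$ gives the bound on $N_{\rm ord}(y)$.

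*The majorant.* The algebra $\mathcal M^{\otimes n}$ is a direct sum indexed by allocations of the $n$ factors to blocks. The state $\mathbb P$ allocates the factors independently, then takes the normalized trace. Fix an allocation.

In one group, let $S$ be the set of occupied blocks, put $s:=\#S$, and select one factor from each occupied block. On the tensor product of the selected factors define
$$\psi:=\phi_0+m^{-1/2}\sum_{l\in S}\zeta_l\phi_l.$$
Here $\phi_0:=\bigotimes_{l\in S}|v_l\rangle$, and $\phi_l$ is obtained from $\phi_0$ by replacing $v_l$ with $t_l$. Let $X$ be the sum of the copies of $f$ in these factors. Then $X\phi_0=\sum_l\zeta_l\phi_l$, and $\langle\phi_l,X\phi_{l'}\rangle=0$ for $l,l'\in S$. Hence
$$\langle\psi,X\psi\rangle=2s/\sqrt m.$$

Choose $t$, the $v_l$ and the $\zeta_l$ independently and uniformly, and write $\mathbb E$ for the average. The signs remove all cross terms:
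$$\mathbb E|\psi\rangle\langle\psi|=\mathbb E|\phi_0\rangle\langle\phi_0|+m^{-1}\sum_{l\in S}\mathbb E|\phi_l\rangle\langle\phi_l|.$$
Let $\tau$ be the normalized identity matrix on the selected factors. It gives total weight $q:=(1+1/m)^{-s}\ge e^{-1}$ to the basis vectors with no coordinate in any $U_l$. It gives weight $q/m$ to those whose only such coordinate is the $l$th. Consequently
$$\tau=q\,\mathbb E|\psi\rangle\langle\psi|+\tau',$$
with $\tau'$ positive and diagonal. Pair $\tau'$ with any choice of parameters, so that $\operatorname{tr}(\tau'X)=0$. We have written $\tau$ as a finite sum of positive matrices $\tau_\omega$, each paired with a choice of parameters, such that
$$\sum_\omega\operatorname{tr}(\tau_\omega X_\omega)=2qs/\sqrt m.$$

Take tensor products of these decompositions over the groups, with the normalized identity on all unselected factors. The unselected factors contribute nothing, because $f$ has zero trace in every block. If $Y\ge\mathcal S_nf$ for every $f\in\mathcal F$, each product can be tested against its own $f$. The normalized trace of $Y$ on the given allocation is therefore at least the sum of $2s/(e\sqrt m)$ over the groups.

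Each $s$ has mean $m(1-(1-1/n)^n)\ge m(1-e^{-1})$. Finally, $2e^{-1}(1-e^{-1})>0.4$. □

*Proof of Theorem* 2(c) *and* (d). – For (c), take $m=n/h$ and $\mathcal M=\mathcal N$, and divide $\mathcal F$ by $\kappa$.

For (d), take the direct sum over $i\ge1$ of the examples with $h_i:=4^i$ and $n_i:=2^ih_im_i$, where $m_i$ is so large that $\kappa_i\le\exp(-4^i)$. The $i$th summand has weight $2^{-i}$. Let $\mathcal F$ be the union of $\{0\}$ and the sets $\mathcal F_i$. At sample size $n_i$,
$$\mathfrak m_1(\mathcal F)\ge\mathfrak m_1(\mathcal F_i)\ge0.4\cdot2^{i/2}\sqrt{n_i}.$$

Given a small $y$, put $I:=\lceil2\log_2(1/y)\rceil$. One bracket of size at most $y$, with $b$ the identity on the summands beyond $I$, covers $0$ and all $\mathcal F_i$ with $i>I$. For $i\le I$, one bracket suffices if $\kappa_i\le y$. Otherwise $h_i<\log(1/y)$, and $\exp(16\log^2(1/y))$ brackets suffice. Hence $\log N_{\rm ord}(y)=O(\log^2(1/y))$. □

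*Remark.* – Every $f\in\mathcal F_i$ has $\|f\|_P\le2^{-i/2}$. The same example therefore shows that Theorem 8(b) fails if $N_{\rm sq}$ is replaced by $N_{\rm ord}$.

## 6. Some history

Adaptive truncation is due to Pyke, Alexander, Bass and Ossiander; see [3,15] and the account in [17]. Identity (3), and the division of the work among three lemmas, are modelled on Pollard's argument. Andersen et al. [1] replaced bracketing numbers by majorizing measures, and the schemes of Section 2 follow Talagrand's formulation [18]. For functions, exponential bounds like the one in Corollary 7 appear in Birgé and Massart [4].

The use of majorants in place of suprema comes from Pisier [16] and Junge [11], and the squared form from Defant and Junge [8]. The decreasing sequence $W_k$ plays the part that Cuculescu's projections [5] play for martingales. Minsker [14] used smooth truncation to estimate the mean of a single random matrix. Matrices supported on one row and column, like those in Lemma 10, are a familiar source of noncommutative lower bounds; see Junge and Xu [12].

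For a single sum, Bernstein inequalities were proved by Tropp [19] for random matrices and by Junge and Zeng [13] in von Neumann algebras. Theorem 9 extends the matrix inequality, in expectation form, to infinite classes. For $N$ observables lying between 0 and 1, a deviation of size $\varepsilon$ in one of their means can be detected with $O(\varepsilon^{-2}\log N)$ copies of a state. See Harrow, Lin and Montanaro [10], and Bădescu and O'Donnell [2], who also discuss Aaronson's contribution. For a simple null hypothesis and fixed error probabilities, the test of Section 3 replaces $\log N$ by the square of an entropy integral.

To my knowledge, bracketing bounds for noncommuting classes, and the difference between the two kinds of bracket, have not been treated before. Unbounded operators and dependent samples are not covered here.
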